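# Elimination before the reward is known: the size of backward induction in the problem of optimal stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Elimination algorithm removes the states of a Markov chain in an order dictated by the reward function. We ask whether one acyclic model, built from the transition matrix alone and solved by backward induction, can give the value for every reward. The chains considered have $n$ states and are discounted or killed. For exact values the price is exponential. In the classical selling problem, for almost every choice of the probabilities, such a model needs at least $2^{n-1}/n^2$ nodes, and this is sharp up to a polynomial factor. For the worst chain on a given connected undirected graph, the necessary size is polynomially equivalent to the number of connected sets of vertices. For approximate values the price is polynomial. Every chain has $O(n\log n)$ reduced transition rows, independent of the reward, with which value iteration halves its error every $O(n\log n)$ sweeps, whatever the transition probabilities.

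**Key words:** Markov chain, optimal stopping, state elimination, backward induction, value iteration, lower bounds

## 1 Introduction

Backward induction solves the optimal stopping problem (OSP) when the chain cannot return to a state it has left. If there are cycles, one can truncate the horizon. This leads to value iteration, which may be arbitrarily slow even with very few states (see Feinberg and Huang (2014)).

Sonin (1999) proposed the Elimination algorithm (EA) for this situation. A state where one more step is better than stopping is deleted, and the transition matrix is corrected by the state reduction formula of Sheskin (1985) and Grassmann, Taksar and Heyman (1985). After $O(n^3)$ operations the answer is exact. Related algorithms are studied in Chandrasekaran (1970), Irle (2006), Miclo and Villeneuve (2021) and Christensen, Irle and Lemburg (2022).

In all of them the reward decides which states are removed, and hence which reduced chains must be computed. Backward induction is different, since its steps and coefficients are fixed before the reward is seen. The goal of this paper is to find out *whether elimination can also be done in advance*. We allow any auxiliary acyclic model with real coefficients and ask how large it must be. The answer is exponential in general if the value is required exactly, and polynomial in $n$ and $\log(1/\varepsilon)$ if an error $\varepsilon$ is allowed.

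The first part belongs to the theory of lower bounds for dynamic programming, see Jerrum and Snir (1982) and Jukna and Seiwert (2019). Real coefficients are admitted by Hertrich and Loho (2024), whose bounds come from the size of linear programs. That method cannot give our bound, since the OSP is a linear program with $2n$ inequalities. The closest work is Hertrich and Stargalla (2026). They prove exponential bounds for circuits with maxima, sums and positive multipliers, and use them to separate monotone from general neural networks. Thus hard functions for such circuits are known to exist. We know of no earlier bound of this kind for the OSP. Ours is tight up to a polynomial factor, and its cause is arithmetic: it disappears when the transition probabilities are made equal, although the combinatorial structure stays the same.

The second part uses moves of the form "run until the exit from a set". Such moves are familiar as options (Sutton, Precup and Singh (1999)). We choose the sets by clustering in the resistance metric, an idea also used by Alev, Anari, Lau and Oveis Gharan (2018). The new point is that one short list of moves serves all rewards, at a rate depending only on $n$.

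Section 2 contains the definitions. In Section 3 we prove the upper and lower bounds for exact values, assuming Lemma 1, which is proved in Section 4. Section 5 treats chains on a given graph, and Section 6 treats approximate values. In Section 7 the results are compared on the selling problem.

## 2 Reduced models and backward induction schemes

A *model* is a pair $(X,P)$, where $|X|=n$ and $P=\{p(x,y)\}$ is a substochastic matrix with $P^k\to0$. With the missing probability the chain $(Z_k)$ dies and pays nothing. Discounting is a special case. Put $Tf=Pf$ and $G=(I-P)^{-1}$. For a reward $g\in\mathbb R^X$, the value $v(x)=\sup_\tau E_xg(Z_\tau)$ is nonnegative and is the unique solution of

$$v=\max(g,Tv).\tag{1}$$

We write $C=\{x:v(x)>g(x)\}$, and $\|\cdot\|$ is the maximum norm.

Elimination of a state $z$ replaces $p(x,y)$ by

$$p(x,y)+\frac{p(x,z)p(z,y)}{1-p(z,z)}.\tag{2}$$

For $x\in D\subseteq X$, let $u_D(x,y)$ be the probability that the chain started at $x$ first leaves $D$ by entering $y$. This row is obtained from (2) by eliminating the other states of $D$ and dividing out the loop at $x$. Put $U_Df(x)=\sum_{y\notin D}u_D(x,y)f(y)$. Since $v\ge Tv$, with equality on $C$,

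$$U_Dv\le v\ \text{ on }D,\qquad U_Dv=v\ \text{ on }D\ \text{ if }D\subseteq C.\tag{3}$$

A *scheme* of size $s$ is a sequence $f_1,\dots,f_s$ of functions of $g$, called *nodes*. Each node is either an *input*, equal to $0$ or to some $g(x)$, or has one of the forms

$$f_i=\max(f_j,f_k),\qquad f_i=\lambda f_j+(1-\lambda)f_k,\qquad j,k<i,\quad 0\le\lambda\le1.$$

The scheme may depend on $P$ in any way, but not on $g$. It *computes* $v(x)$ if some node equals $v(x)$ for all $g$.

In other words, a scheme is backward induction in an acyclic decision model with terminal payoffs $g(x)$. It can add time or other memory to the state, use any of the operators $U_D$, and compare the results. One value $U_Df(x)$ costs $O(n)$ nodes.

In an *extended scheme* the inputs are arbitrary linear forms in $g$, and any combination $\lambda f_j+\lambda'f_k$ with $\lambda,\lambda'\ge0$ is allowed. Up to a polynomial change of size, these are the input-convex networks of Hertrich and Loho (2024).

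There are finitely many shapes of schemes of a given size, and their coefficients lie in $[0,1]$. This gives

**Proposition 1.** *Every sequence of schemes of bounded size has a subsequence whose nodes converge pointwise to the nodes of a scheme.*

## 3 Exact schemes

Let $N(P)$ be the number of nonempty sets $D\subseteq X$ that induce a strongly connected subgraph of the transition graph. Single states are included, so $N(P)=n$ for an acyclic chain.

**Theorem 1.** *Every model has a scheme of size $O(n^3N(P))$ that computes $v$ at all states.*

*Proof:* Put $w_0=g$ and

$$w_{k+1}(x)=\max\Big(w_k(x),\ \max_{D\ni x}U_Dw_k(x)\Big),$$

where $D$ runs over the strongly connected sets. Each step costs $O(n^2N(P))$ nodes. By (3) we have $g\le w_k\le v$, so $w_k=v$ outside $C$.

Number the strong components $D_1,D_2,\dots$ of the graph induced on $C$ so that each has transitions only to itself, to earlier components and to $X\setminus C$. By (3) and induction, $w_k=v$ on $D_1\cup\dots\cup D_k$. Hence $w_n=v$. Theorem 1 is proved.

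To show that this enumeration cannot be avoided, we use the following chains. A *spider* consists of a centre $o$ and disjoint paths, its *legs*. From $o$ the chain either enters the first state of a leg or dies. On a leg it moves to a neighbouring state and does not die. If all legs have one state, the spider is a *star*.

For $z\ne o$, let $a_z$ be the probability that an excursion from $o$ has $z$ as its farthest point. All positive numbers $a_z$ with sum less than one can occur. Indeed, for a leg $z_1,\dots,z_L$ put $z_0=o$ and $r_j=a_{z_j}+\dots+a_{z_L}$. Take $p(o,z_1)=r_1$, and on the leg use the random walk in which the edge $z_{j-1}z_j$ has resistance $1/r_j-1/r_{j-1}$, with $1/r_0=0$. An excursion then reaches $z_j$ with probability $r_j$.

Let $\mathcal D$ be the family of connected sets containing $o$. If the legs have lengths $L_j$, then $|\mathcal D|=\prod_j(L_j+1)$. For $D\in\mathcal D$, the probability that the chain started at $o$ dies or leaves $D$ before returning is

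$$A(D)=1-\sum_{z\in D\setminus\{o\}}a_z=\alpha\cdot1_D,$$

where $\alpha(o)=1$ and $\alpha(z)=-a_z$.

**Lemma 1.** *Suppose that the numbers $A(D)$, $D\in\mathcal D$, are distinct. Let $B,r\ge1$ be such that, for every $\omega\in\mathbb R^X$, there are at most $r$ real numbers $c$ for which the equation*

$$\omega\cdot1_D=c\,A(D)\tag{4}$$

*has more than $B$ solutions $D\in\mathcal D$. Then every extended scheme computing $v(o)$ has size at least $|\mathcal D|/(B\max(2r,r^2))$.*

We prove Lemma 1 in Section 4. Here we derive the lower bounds from it.

**Theorem 2 (Lower bound).** *Let an extended scheme of size $s$ compute $v(o)$.*

*(a) For a star with $m$ legs in which all subset sums of the numbers $a_z$ are distinct, $s\ge\frac12(4/3)^{m/2}$.*

*(b) For a spider with $n$ states in which the $a_z$ are algebraically independent over $\mathbb Q$, $s\ge|\mathcal D|/n^2$. In particular, $s\ge2^{n-1}/n^2$ for almost every star with $n$ states.*

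*Proof:* In both cases the numbers $A(D)$ are distinct. Fix $\omega$.

(a) Let $\mathcal E$ and $\mathcal E'$ be the sets of solutions of (4) for two values $c\ne c'$. Suppose that

$$1_{D_1}+1_{D_1'}=1_{D_2}+1_{D_2'},\qquad D_1,D_2\in\mathcal E,\quad D_1',D_2'\in\mathcal E'.$$

The vector $d=1_{D_1}-1_{D_2}=1_{D_2'}-1_{D_1'}$ satisfies $\omega\cdot d=c\,\alpha\cdot d=c'\alpha\cdot d$. Hence $\alpha\cdot d=0$, that is, $A(D_1)=A(D_2)$. So $D_1=D_2$ and $D_1'=D_2'$.

Thus the sum $1_D+1_{D'}$ determines the pair $(D,D')$, and $|\mathcal E||\mathcal E'|\le3^m$. Lemma 1 applies with $B=3^{m/2}$ and $r=1$.

(b) Let $c_1,\dots,c_q$ be distinct numbers such that (4) with $c=c_k$ has two different solutions $D_k,D_k'$. The vectors

$$d_k=A(D_k')1_{D_k}-A(D_k)1_{D_k'}$$

are nonzero and orthogonal to $\alpha$. We show that they are linearly independent.

Fix $z\ne o$. By algebraic independence, the partial derivative with respect to $a_z$ extends to a derivation $\partial$ of the field $\mathbb R$. Applying it to (4), we obtain

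$$(\partial\omega)\cdot1_D=(\partial c_k)\,\alpha\cdot1_D-c_k1_D(z),\qquad D\in\{D_k,D_k'\}.$$

A linear combination of these two equalities gives $(\partial\omega)\cdot d_k=-c_kd_k(z)$.

Now suppose that $\sum_k\kappa_kd_k=0$. Then $\sum_k\kappa_kc_kd_k$ vanishes at every $z\ne o$. It is orthogonal to $\alpha$, so it also vanishes at $o$. Therefore $\sum_k\kappa_k(c_k-c_l)d_k=0$ for every $l$. A nontrivial relation has at least two terms, and choosing $l$ with $\kappa_l\ne0$ gives a shorter nontrivial relation. So no nontrivial relation exists.

It follows that $q\le n-1$, and Lemma 1 applies with $B=1$ and $r=n-1$. Theorem 2 is proved.

**Remark 1:** The count in (a) is the standard one for uniquely decodable pairs of codes, applied to subset sums by Austrin, Kaski, Koivisto and Nederlof (2015). The independence in (b) is a special case of the theorem of Lovász (1977) on sections of flats by a generic hyperplane.

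**Remark 2:** Restricting to nonnegative rewards does not help. Since $v\ge0$, the rewards $g$ and $\max(g,0)$ have the same value. A scheme that is exact for $g\ge0$ therefore becomes exact for all $g$ after $O(n)$ nodes are added.

## 4 The proof of Lemma 1

Let $f_1,\dots,f_s$ be an extended scheme with $f_s(g)=v(o)$. Denote the unit vectors by $\delta_z$. For $D\subseteq X$, let $\Gamma_D$ be the cone of rewards

$$g=G\varphi-\xi,\qquad\varphi,\xi\ge0,\qquad\varphi=0\text{ on }D,\qquad\xi=0\text{ outside }D.$$

**Proposition 2.** *The cone $\Gamma_D$ has nonempty interior, and $v=G\varphi$ on it.*

*Proof:* The function $G\varphi$ majorizes $g$, with equality outside $D$. It also majorizes $TG\varphi$, with equality on $D$. So it solves (1).

If $G\varphi=\xi$ for vectors with these supports, then $\xi=T\xi$ on $D$ and $\xi=0$ elsewhere. Hence $\xi=0$ and $\varphi=0$. The $n$ generators of the cone are therefore linearly independent.

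A *policy* selects one argument at each maximum node. It turns every node $f_i$ into a linear form $g\mapsto y_ig$, where $y_i$ is a row vector, and $y_ig\le f_i(g)$ for all $g$. We call the last node *used*. The selected argument of a used maximum node is used, and so is each argument with a positive coefficient in a used linear node.

For each $D\in\mathcal D$ choose a reward in the interior of $\Gamma_D$, and a policy that attains every maximum at this reward. Denote its row vectors by $y_i^D$. We say that $D$ uses the nodes used by this policy.

**Proposition 3.** *If $D$ uses node $i$, then $y_i^Dg=f_i(g)$ for all $g\in\Gamma_D$.*

*Proof:* Consider the nonnegative defects $f_i(g)-y_i^Dg$. For $i=s$ the defect is linear on $\Gamma_D$ by Proposition 2, and it vanishes at an interior point. So it vanishes on $\Gamma_D$.

At a maximum node the defect is at least that of the selected argument. At a linear node it is the corresponding combination of the defects of the arguments. Hence the equality passes down to all used nodes.

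We follow a single number through the scheme, namely

$$t_i(D)=y_i^DG\delta_o.$$

**Proposition 4.** *For each node $i$ there are $\gamma_i\in\mathbb R$ and $\omega_i\in\mathbb R^X$ such that*

$$t_i(D)=\gamma_i-\frac{\omega_i\cdot1_D}{A(D)}\tag{5}$$

*for all $D\in\mathcal D$ that use $i$. Moreover, $t_s(D)=G(o,o)-1/A(D)$.*

*Proof:* Define the row vectors

$$b(z)=f_i(G\delta_z),\qquad\beta(z)=-f_i(-\delta_z),\qquad\mu=b(I-P)-\beta.$$

They do not depend on $D$. Let $y=y_i^D$. Proposition 3, applied to the generators of $\Gamma_D$, gives $yG=b$ outside $D$ and $y=\beta$ on $D$.

Consequently the row vector $b-yG$ vanishes outside $D$, and $(b-yG)(I-P)=\mu$ on $D$. Let $G_D$ be the Green function of the chain killed on leaving $D$. Solving this system on $D$, we get

$$t_i(D)=b(o)-\sum_{z\in D}\mu(z)G_D(z,o)=b(o)-\frac1{A(D)}\sum_{z\in D}\mu(z)h_D(z).$$

Here $h_D(z)$ is the probability of reaching $o$ from $z$ without leaving $D$, and $h_D(o)=1$.

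The contribution of one leg to the last sum depends only on how many states of that leg belong to $D$. Write each such contribution as the sum of its successive increments. The whole sum then takes the form $\omega_i\cdot1_D$, which proves (5).

For $i=s$, Proposition 2 gives $b=G(o,\cdot)$ and $\beta=0$. Hence $\mu=\delta_o$, and the last assertion follows.

*Proof of Lemma 1:* Call a number *frequent at $i$* if it equals $t_i(D)$ for more than $B$ of the sets $D$ that use $i$. By (5) and the assumption, each node has at most $r$ frequent numbers. The last node has none, since the numbers $t_s(D)$ are distinct.

Assign each $D\in\mathcal D$ to the first node $i$ used by $D$ at which $t_i(D)$ is not frequent. Then $t_i(D)$ belongs to a short list that depends only on $i$:

- At an input, $t_i(D)$ does not depend on $D$.
- At a maximum node, $t_i(D)$ equals $t_j(D)$ for the selected argument $j$, and this number is frequent at $j$. There are at most $2r$ possibilities.
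- At a linear node, $t_i(D)=\lambda t_j(D)+\lambda't_k(D)$, and each term with a nonzero coefficient involves a frequent number. There are at most $r^2$ possibilities.

A number that is not frequent at $i$ accounts for at most $B$ sets. So at most $B\max(2r,r^2)$ sets are assigned to each node. Lemma 1 is proved.

## 5 Chains on an undirected graph

Let $H$ be a connected undirected graph with $n\ge2$ vertices, and let $N(H)$ be the number of its nonempty connected sets of vertices. Consider all models in which $p(x,y)=0$ unless $x$ and $y$ are equal or adjacent. Let $\sigma(H)$ be the least number such that each of these models has a scheme of size at most $\sigma(H)$ computing $v$ at all states.

**Theorem 3.** *We have $\sigma(H)=O(n^3N(H))$ and $N(H)\le n^2+(n^2\sigma(H))^{11}$. Since both quantities are at least $n$, each is bounded by a fixed polynomial in the other.*

Thus paths and cycles admit schemes of polynomial size, while complete binary trees and square grids require exponential size.

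The first bound follows from Theorem 1. For the second, choose a connected set $Q$ and disjoint paths outside $Q$, each with an end adjacent to $Q$. Let these paths have $L_1,L_2,\dots$ vertices. Denote by $\rho$ the largest possible value of $\prod_j(L_j+1)$. Theorem 3 follows from the next two propositions.

**Proposition 5.** $\rho\le n^2\sigma(H)$.

*Proof:* Take $Q$ and paths that attain $\rho$, and a spider with legs of the same lengths and algebraically independent $a_z$. Let $\theta_j$ be its probability of entering leg $j$ from $o$, and let $\theta_0=1-\sum_{j\ge1}\theta_j$. Let $x_j\in Q$ be adjacent to the first vertex of path $j$, and fix $x_0\in Q$.

For $0<\eta\le1/n$ define a model on $H$ as follows. Inside $Q$ the chain moves to each neighbour in $Q$ with probability $1/n$. From $x_j$ it enters path $j$ with probability $\eta\theta_j$, and at $x_0$ it dies with probability $\eta\theta_0$. With the remaining probability it stays in place. On path $j$ it behaves as in the spider, with $x_j$ in the role of $o$. At all other vertices it dies at once.

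The walk inside $Q$ is irreducible and has the uniform stationary distribution. So as $\eta\to0$, from any initial point of $Q$, the chain visits all of $Q$ before leaving it with probability tending to one. The law of the manner of leaving tends to $(\theta_0,\theta_1,\dots)$.

Given a reward $g$ on the spider, put $g(o)$ on all of $Q$, keep $g$ on the paths, and put $0$ elsewhere. The value at $x_0$ is a maximum over finitely many stopping sets. For a set meeting $Q$, the expected reward tends to $g(o)$. For any other set, it tends to the expected reward of the corresponding set in the spider. Hence the value at $x_0$ tends to $v(o)$.

By Proposition 1 the spider has a scheme of size at most $\sigma(H)$ computing $v(o)$. It remains to apply Theorem 2(b).

**Proposition 6.** $N(H)\le n^2+\rho^{11}$.

*Proof:* This is clear if $n=2$ or $H$ is a cycle, so we exclude these cases. Call a vertex of degree different from two a *junction*. The other vertices form paths, called *threads*, attached to junctions at both ends. Let there be $k$ junctions and $t$ threads, and put $\ell=\log_2\rho$.

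A spanning tree has at most $\ell$ leaves, because its inner vertices can serve as $Q$. By Theorem 1 of Bankevich and Karpov (2011), a connected graph with at least two vertices and $k$ junctions has a spanning tree with at least $(k-2)/4+2$ leaves. Hence $k\le4\ell$.

All junctions together with at most $k-1$ threads form a connected set, and each remaining thread is a path attached to this set. Hence $t\le k+\ell\le5\ell$.

At most $n^2$ connected sets contain no junction. For any other connected set $D$, let $Q$ consist of its junctions and of the threads that it contains entirely. This set is connected, and there are at most $2^{k+t}\le\rho^9$ choices for it.

The set $D\setminus Q$ consists of initial and final segments of the remaining threads adjacent to $Q$. A thread with $L$ vertices allows at most $(L+1)^2$ choices. So there are at most $\rho^2$ sets $D$ for each $Q$, which proves the proposition.

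We do not know whether the analogue of Theorem 3 holds for all directed graphs.

## 6 Value iteration with a hierarchy of eliminations

We now show that a short list of reduced rows removes the dependence of value iteration on the transition probabilities. Given a list of pairs $(x,D)$ with $x\in D$, a *sweep* performs, for each pair in turn, the update

$$w(x):=\max\big(w(x),U_Dw(x)\big).\tag{6}$$

**Theorem 4 (Approximation).** *There is an absolute constant $K$ with the following property. Every model with $n\ge2$ states has a list of at most $n(1+\log_2n)$ pairs such that, for every reward $g$, the functions $w_k$ obtained from $w_0=g$ by $k$ sweeps satisfy*

$$w_k\le v,\qquad\|v-w_{k+J}\|\le\tfrac12\|v-w_k\|,\qquad J=\lceil Kn\log n\rceil.$$

*Consequently, for $0<\varepsilon<1/2$, a scheme of size $O(n^3\log^2n\,\log(1/\varepsilon))$ gives $v$ at all states and for all $g$ with error at most $\varepsilon\|g\|$.*

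Add a state $*$ which the chain enters instead of dying, and from which it jumps to a uniformly chosen point of $X$. The resulting chain on $X^*=X\cup\{*\}$ is irreducible. We keep the notation $p$ and $T$ for it and denote its stationary distribution by $\pi$.

Give each pair of distinct states the conductance

$$c(x,y)=\tfrac12\big(\pi(x)p(x,y)+\pi(y)p(y,x)\big),$$

and let $R(x,y)$ be the effective resistance in this network. We use three standard facts (see Lyons and Peres (2016)), where the sums are over unordered pairs:

- $R$ is a metric.
- $\sum c(x,y)R(x,y)=|X^*|-1=n$ (Foster's identity).
- $\sum c(x,x')(h(x)-h(x'))^2\ge1/R(y,z)$ whenever $h(y)=1$ and $h(z)=0$ (Dirichlet's principle).

The next inequality is known (see Doyle and Steiner (2011)). It does not require reversibility.

**Proposition 7.** *For $y\ne z$ and any initial state, the expected number of visits to $y$ before the first visit to $z$ is at most $\pi(y)R(y,z)$.*

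*Proof:* Let $h(x)$ be the probability of reaching $y$ before $z$ from $x$. Then $q=1-Th(y)$ is the probability of reaching $z$ from $y$ before returning, and the expected number of visits is at most $1/q$. By stationarity,

$$\pi(y)q=\sum_x\pi(x)h(x)\big(h(x)-Th(x)\big)=\sum c(x,x')\big(h(x)-h(x')\big)^2\ge\frac1{R(y,z)}.$$

A *hierarchy* is a family of sets obtained by splitting the whole space into two parts, then splitting each part, and so on down to single points. For a hierarchy on $X^*$, let $\Delta(x,y)$ be the $R$-diameter of the smallest member containing $x$ and $y$.

Fakcharoenphol, Rao and Talwar (2004) construct, for every metric $R$ on $n+1$ points, a random nested family of partitions such that $E\Delta(x,y)=O(\log(n+1))R(x,y)$ for all $x,y$. Refining its splittings into binary ones does not increase $\Delta$. By Foster's identity we can therefore fix a hierarchy $\mathcal H$, depending only on $P$, with

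$$\Lambda:=\sum_{y\ne z}\pi(y)p(y,z)\Delta(y,z)=O(n\log n).\tag{7}$$

For a set $C\subseteq X$ and $y\in C$, let $D(y)$ be the largest member of $\mathcal H$ with $y\in D(y)\subseteq C$. These sets partition $C$.

**Proposition 8.** *Start the chain in $C$ and run it until it leaves $C$. Let $\nu$ be the number of its transitions $y\to z$ with $z\notin D(y)$, the last transition included. Then $E\nu\le\Lambda$ for every $C\subseteq X$.*

*Proof:* Let $y\in C$ and $z\notin D(y)$. The smallest member containing $y$ and $z$ is strictly larger than $D(y)$. So it contains a point $z'\notin C$, and $R(y,z')\le\Delta(y,z)$.

By Proposition 7 the expected number of visits to $y$ before leaving $C$ is at most $\pi(y)\Delta(y,z)$. Multiply by $p(y,z)$ and sum over $y$ and $z$.

It remains to apply all the operators $U_D$ at a small cost. We use the heavy path device of Sleator and Tarjan (1983).

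**Proposition 9.** *There is a list of at most $n(1+\log_2n)$ pairs whose sweep turns any function $w$ into a function $w'$ with $w'\ge U_Dw$ on $D$, for every $D\in\mathcal H$ contained in $X$.*

*Proof:* Delete $*$ from all members of $\mathcal H$ to obtain a hierarchy on $X$. Number the states so that every member is an interval and the larger part of each splitting comes first.

Let $I_a$ be the largest member whose first element is $a$. Unless $I_a=X$, it is the second part of a splitting, so it has at most half the size of its parent. Hence each state belongs to at most $1+\log_2n$ of the intervals $I_a$.

For each $a$, put on the list the pairs $(j,[a,j])$, $j\in I_a$, in decreasing order of $j$. The list has the required length.

Any member $D=[a,b]$ is an initial segment of $I_a$. Let $h=U_Dw$ on $D$ and $h=w$ elsewhere. The strong Markov property gives $h(j)=U_{[a,j]}h(j)$ for $j\in D$.

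Updates never decrease the current function. Suppose that it is at least $h$ on $(j,b]$ when the pair $(j,[a,j])$ is reached. Then it is at least $h$ everywhere outside $[a,j]$, and (6) makes it at least $h$ at $j$. Descending induction on $j$ completes the proof.

*Proof of Theorem 4:* Use the list of Proposition 9. By (3), $g\le w_k\le v$. Thus $e_k=v-w_k$ is nonnegative and vanishes outside $C=\{v>g\}$. For $x\in C$, Proposition 9 and (3) give

$$e_{k+1}(x)\le\sum_{y\in C}u_{D(x)}(x,y)\,e_k(y).$$

Iterating this inequality and applying Proposition 8, we obtain

$$e_{k+J}(x)\le P_x(\nu>J)\,\|e_k\|\le\frac{\Lambda}{J}\,\|e_k\|.$$

By (7), $J\ge2\Lambda$ if $K$ is large enough. Finally, $\|e_0\|\le2\|g\|$ and a sweep costs $O(n^2\log n)$ nodes. Theorem 4 is proved.

**Remark 3:** The rows needed for $I_a$ are exactly those produced by eliminating $a,a+1,\dots$ in turn with formula (2). The set $C$ appears only in the proof and is never computed.

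**Remark 4:** For a stochastic matrix $P$ without killing and for $g\ge0$, the value is the limit of the values for the matrices $\beta P$ as $\beta\uparrow1$. By Proposition 1, the size bounds in Theorems 1 and 4 hold in this case too.

## 7 The selling problem

An asset is for sale. In each period an offer of type $i\in\{1,\dots,m\}$ arrives with probability $a_i$, and with the remaining probability the market closes. An offer of type $i$ is worth $g(i)$, and a rejected offer is lost. This is a star. Putting $g(o)=0$, we have

$$v(o)=\max_{S\subseteq\{1,\dots,m\}}\frac{\sum_{i\in S}a_ig(i)}{1-\sum_{i\notin S}a_i}.\tag{8}$$

For any positive $a_i$ with sum less than one, this function has $2^m$ linear pieces, arranged in the same combinatorial pattern. The EA evaluates it with at most $m+1$ eliminations.

**Example 1:** Let all $a_i$ be equal. The denominator in (8) then depends only on $k=|S|$. The mean $M_{k,j}$ of the $k$ largest numbers among $g(1),\dots,g(j)$ satisfies

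$$M_{k,j}=\max\Big(M_{k,j-1},\ \tfrac1kg(j)+\big(1-\tfrac1k\big)M_{k-1,j-1}\Big),$$

where undefined terms are omitted. So there is an exact scheme of size $O(m^2)$. By Theorem 2(b), almost every perturbation of the $a_i$ raises the necessary size to at least $2^m/(m+1)^2$.

**Example 2:** Let $a_i=2^{-i}$. If $g(m)=1$ and all other rewards are zero, then $v(o)=1/2$, while $k$ steps of ordinary value iteration give at most $k2^{-m}$. The sweeps of Theorem 4 reach accuracy $\varepsilon$ after $O(m\log m\log(1/\varepsilon))$ repetitions, for this reward and for any other of norm at most one. By Theorem 2(a), an exact scheme needs at least $\frac12(4/3)^{m/2}$ nodes.

In this example even subtraction does not help, provided that the coefficients are rational and their length is counted. The denominators in (8) are the numbers $k/2^m$, $1\le k\le2^m$. For every odd prime $k<2^m$, some piece of (8) therefore has a coefficient $2^{m-i}/k$. In a circuit made of maxima and rational linear combinations, the coefficients of the pieces are integer polynomials in the coefficients of the circuit. So each such prime divides a denominator in the circuit. By Chebyshev's estimate, these denominators have $\Omega(2^m)$ binary digits in total. For circuits with real coefficients of both signs we prove no lower bound.
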